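# The Capacity of Full Data Replay: Tight Bounds on the Number of Tasks and the Time Needed to Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

Full data replay trains on every past example at every step. Ding, Xu and Ji (2026) argued that it can nevertheless forget, because noise from later tasks accumulates. We determine, up to polylogarithmic factors, how many tasks and how much time this takes in their model, a two-layer cubic network trained on signal-plus-noise data in dimension $d$. With $M$ tasks, a task learned to unit margin survives for $\exp(\widetilde\Omega((d/M)^{3/2}))$ steps. If $M\ll d\cdot\mathrm{SNR}^4$, then only $o(M)$ tasks that were learned through their signal are forgotten, even after $\exp(\mathrm{poly}(d))$ steps. One family of examples attains both bounds. Its first $M/2$ tasks are learned, and almost all of them later fall to chance accuracy while their stored examples stay correctly classified. At that time, training on the same tasks *without* replay has forgotten none of them. The analysis allows a number of examples nearly linear in $d$.

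## 1 Introduction

A continual learner receives tasks one after another and should not lose the earlier ones. Replay addresses this by mixing stored examples into later training. Full replay stores everything, so any forgetting that remains cannot be blamed on the buffer.

Ding, Xu and Ji (2026) studied full replay with the tools of feature learning. They proposed that a learned task is forgotten once the noise of later tasks outweighs its signal, and stated conditions in terms of the signal-to-noise ratio (SNR). How far can such a result be pushed? In their model the learned signal never decreases, and the replayed examples keep reinforcing it. Moreover, memorized training noise is almost orthogonal to the noise of a test point. To forget a well-learned task, the network must first stop reinforcing the signal and then accumulate a great deal of noise.

We quantify both steps. Our contributions are as follows.

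- **Lower bounds on what forgetting requires.** For all nonnegative task correlations, orders and stage lengths, forgetting a unit-margin task requires $\log t\gtrsim(d/M)^{3/2}$. Forgetting a constant fraction of the tasks, after they were acquired through their signal, requires $M\gtrsim d\cdot\mathrm{SNR}^4$.
- **A matching example.** Both bounds are attained simultaneously, up to polylogarithmic factors. Later tasks cause the stored examples of earlier tasks to be memorized, which shuts off the gradient that maintained the earlier signals.
- **A separation from training without replay.** On this example, full replay forgets almost every earlier task at a time when plain sequential training still retains all of them.

## 2 Related Work

**Replay-based Continual Learning.** Overfitting to a small buffer is a documented weakness of replay (Verwimp et al., 2021). Most theory for replay concerns linear regression (Banayeeanzade et al., 2024; Deng et al., 2025). In that setting, Mahdaviyeh et al. (2025) showed that replaying a subset of old examples can increase forgetting. In our separation all examples are replayed, and the harm comes from nonlinear feature learning.

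**Theoretical Continual Learning.** Li et al. (2025) study forgetting in two-layer convolutional networks on multi-view data. Taheri et al. (2025) bound forgetting for sequentially trained networks in the kernel regime. The closest work is Ding et al. (2026), whose model we adopt. Section 4 gives a detailed comparison.

**Feature Learning Theory.** The data model descends from Allen-Zhu and Li (2020). We use the signal–noise decomposition of Cao et al. (2022). Our use of quadratic recursions and of anti-concentration for cubic outputs follows Jelassi and Li (2022). That one feature can suppress the gradient of another is known as gradient starvation (Pezeshki et al., 2021). The analysis of Cao et al. bounds interactions between noise vectors entry by entry, and needs $d\gtrsim N^2$ for $N$ examples. Karhadkar et al. (2024) reach $d\gtrsim N$ for leaky ReLU networks on a single task. We reach $d\ge N\,\mathrm{polylog}(d)$ along the whole trajectory, using a Rademacher–Menshov chaining argument.

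## 3 Preliminaries

**Problem Setup.** There are $M$ tasks with unit feature vectors $v_1,\dots,v_M\in\mathbb R^d$ and correlations $A_{kp}=\langle v_k,v_p\rangle\ge0$. Let $\Pi$ be the orthogonal projector onto the complement of their span.

**Definition 1 (Data Distribution).** An example of task $k$ has a uniform label $y\in\{\pm1\}$ and input $x=[\alpha_kyv_k,\ \xi]$, where $\alpha_k>0$ and $\xi\sim\mathcal N(0,\sigma_\xi^2\Pi)$ is independent of $y$. The SNR of task $k$ is $\beta_k=\alpha_k/(\sigma_\xi\sqrt d)$.

Ding et al. write $I-\sum_kv_kv_k^\top$ in place of $\Pi$. For correlated features, $\Pi$ is the covariance that gives the orthogonality between noise and features that they assume.

**Learner Model.** The network is $F(W,x)=\sum_{r=1}^R\big(\langle w_r,x^1\rangle^3+\langle w_r,x^2\rangle^3\big)$, with independent initial weights $w_r(0)\sim\mathcal N(0,\sigma_0^2I)$.

**Data Replay Training.** Task $k$ supplies a set $D_k$ of $n$ independent examples, and $N=Mn$. Stage $m$ runs gradient descent with step size $\eta$ on the average logistic loss over $D_1\cup\dots\cup D_m$. Training *without replay* averages over $D_m$ only. Time $t\le T$ counts the steps of all stages. Put $z_i=y_i\xi_i$ and

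$$\Gamma_{rk}=\alpha_k\langle w_r,v_k\rangle,\qquad \Phi_{ri}=\langle w_r,z_i\rangle,\qquad S_k=\sum_r\Gamma_{rk}^3 .$$

We call $S_k$ the *signal margin*, since every example of task $k$ satisfies

$$yF(W,x)=S_k+\sum_r\langle w_r,y\xi\rangle^3.\tag{1}$$

**Asymptotic Notation.** Throughout, $d$ is large. The symbols $\widetilde O,\widetilde\Omega$ hide constants and fixed powers of $nR\log d$. We set $Q=\lceil(nR\log d)^{C_0}\rceil$ for a large absolute constant $C_0$. In formal statements and proofs, hidden factors do not depend on $C_0$, so each is at most $Q^{1/2}$. We also write

$$\kappa=\sqrt{M/d},\qquad \lambda_t=\log^{1/3}(d+\eta t).$$

**Catastrophic Forgetting.** Let $\mathrm{err}_k(t)$ be the probability that $yF(W(t),x)<0$ on a fresh example of task $k$. As in Ding et al., task $k$ is *catastrophically forgotten* if its error is at most $1/\mathrm{poly}(d)$ after stage $k$ and at least $1/2-1/\mathrm{polylog}(d)$ after a later stage. The next definition describes a task learned through its signal.

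**Definition 2 (Acquired Task).** Task $k$ is *acquired* at time $t_0$ if it has arrived by then, $\eta t_0\le d^{10}$, $S_k(t_0)\ge1$, and $|\Phi_{rj}(t_0)|\le\min\{1,\beta_k\}^2/Q$ for all $r$ and all $j\in D_k$.

## 4 Main Results

**Condition 1.** We assume $\sigma_\xi=\Theta(d^{-0.51})$, $\sigma_0=\Theta((n/R)^{1/3}d^{-0.52})$ and $n,R\le\mathrm{polylog}(d)$. We further assume $M\le d/Q^2$, $\alpha_k\le\sqrt d$, and $\eta\le\min\{1,\sqrt d/(M\lambda_T)\}$.

The first sentence is Condition 1 of Ding et al. The bound on $\eta$ prevents overshooting over long horizons. It allows $\eta T$ to be arbitrarily large.

**Theorem 1.** *Under Condition 1, with probability $1-O(d^{-10})$, full replay with any stage lengths satisfies the following.*

- *(Forgetting Is Slow) If $S_k(t_0)\ge\gamma>0$, then $\mathrm{err}_k(t)\le d^{-10}$ at every $t\in[t_0,T]$ with*
$$\log(d+\eta t)\le\gamma\,(d/M)^{3/2}/Q .$$
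- *(Forgetting Needs Many Tasks) Let $\beta\in[d^{-1/4},1]$. Among the acquired tasks with SNR at least $\beta$, all but at most*
$$\left\lfloor \frac{Q^5M^2}{d\beta^4}\right\rfloor\log_2(2\lambda_T)$$
*have error at most $d^{-10}$ at all times from acquisition until $T$.*

The horizon enters the second bound only through $\log\log T$. If $Q^5M^2<d\beta^4$, there are no exceptions at any horizon. For instance, with polylogarithmically many tasks, an acquired task with SNR at least $d^{-1/4+\epsilon}$ is never forgotten.

**The Example.** Let $M=2K$ and $\beta\in[d^{-1/4},1]$. Set

$$\beta_k=\max\{\beta,\ d^{\,0.005(2-k)}\},\qquad A_{k,k+1}=A_{k+1,k}=d^{-0.01}\quad(k<K),$$

and let all other correlations between distinct tasks be zero. This Gram matrix is positive definite. The first $K$ tasks form a weakly correlated *chain*, and each later task is orthogonal to all others. Every task from the 52nd on has SNR exactly $\beta$. Each stage lasts $T_0=\lceil d^3/\eta\rceil$ steps, except that the last continues until the largest $T$ with $\lambda_T\le d$.

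**Theorem 2.** *Let $\sigma_\xi,\sigma_0,n,R$ be as in Condition 1, with $R\ge\log d$ and $\eta\le d^{-2}$. Suppose that*
$$Q^{22}d\beta^4\le M\le d\beta^2 .$$
*Then Condition 1 holds, and with probability $1-o(1)$ the example has the following properties.*

- *(Learning) Every task $k\le K$ is acquired at the end of stage $k$, with error at most $d^{-10}$. If stage $K$ were continued forever, these error bounds would hold forever.*
- *(Catastrophic Forgetting) There are at least $(1-Q^{-1/2})K$ tasks $k\le K$ such that, under full replay,*
$$\mathrm{err}_k(t)\ge\tfrac12-Q^{-1/2}\quad\text{for all } t\le T \text{ with }\ \log(d+\eta t)\ge Q^3(d/M)^{3/2}.$$
*At these times, all their training examples are correctly classified.*
- *(Retention Without Replay) With the same schedule and no replay, every task $k\le K$ has error at most $d^{-10}$ from the end of stage $k$ for as long as $\log(d+\eta t)\le d^{3/2}/Q$.*

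Since $M\ge Q^{22}$, the time ranges in the last two statements overlap.

**Both Thresholds Are Sharp.** Fix $\beta\in[d^{-1/4},Q^{-12}]$. Up to horizon $\exp(\mathrm{poly}(d))$, only $o(M)$ acquired tasks of SNR at least $\beta$ are forgotten when $M\le d\beta^4/Q^6$. Nearly $M/2$ can be forgotten when $M\approx Q^{22}d\beta^4$.

Likewise, every even $M\in[Q^{22},d/Q^{22}]$ is covered by taking $\beta^4=M/(dQ^{22})$. So the worst-case forgetting time of a unit-margin task satisfies $\log(\eta t)=(d/M)^{3/2}$ up to polylogarithmic factors. At the top of this range, with $\eta=d^{-2}$, forgetting takes quasi-polynomially many steps.

**Why the Fourth Power Appears.** Informally, memorizing $M$ tasks shifts the noise response of every other stored example by about $\kappa\lambda_t$. The gradient of that example then amplifies its noise at a relative rate proportional to $\kappa\lambda_t$, and its signal at a relative rate proportional to $\beta^2\lambda_t$. Replay protects the task while $\beta^2\gg\kappa$, that is, while $M\ll d\beta^4$.

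**Comparison with Existing Work.** The forgetting clause in Theorem 2 of Ding et al. assumes

$$\sum_{p\le k}\beta_p^3A_{pk}\gtrsim\frac{1+nk^2/\sqrt d}{kn},\qquad \frac{m^2}{R^{2/3}\sigma_0^2\sigma_\xi^2d^{13/6}}\lesssim\sum_{p\le m}\beta_p^3A_{pk}\lesssim\frac{\alpha_kR^{1/3}}n,$$

and asserts forgetting at suitable stopping times. The last step of its proof gives a fresh noise patch the same response as a memorized one. By (6) below, the fresh response is only $\widetilde O(\kappa\lambda_t)$.

These inequalities also do not make forgetting a consequence of long training. They hold for a chain of length $m=k+1$ with $k=\lceil d^{0.03}\rceil$ and $\beta=d^{-0.008}$, where both sums are $\Theta(d^{-0.024})$. By Lemma 3, under our schedule that chain forgets nothing, however long stage $m$ runs. Theorem 2 shows that their qualitative thesis is nonetheless correct, and Theorem 1 shows that the scales at which we establish it cannot be improved. We use none of their results.

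## 5 Signal and Noise over $M$ Tasks

This section states the main lemmas, which are proved in Appendix A. Gradient descent yields an expansion

$$\Pi w_r(t)=\Pi w_r(0)+\sum_ic_{ri}(t)\,\frac{z_i}{\|z_i\|^2}.$$

We use the following notation.

- The *memorization* of example $i$ is $C_i(t)=\max_rc_{ri}(t)$.
- Its *cross-talk* is $\chi_{ri}=\Phi_{ri}-c_{ri}$, with running maximum $X_i(t)=\max_{r,\,s\le t}|\chi_{ri}(s)|$.

All lemmas assume Condition 1 and the concentration event of Lemma 7.

**Lemma 1 (Bounded Noise Memorization).** *For $t\le T$, we have $\|C(t)\|_2=\widetilde O(\sqrt M\lambda_t)$ and $\|X(t)\|_2=\widetilde O(\kappa\sqrt M\lambda_t)$. For each $\theta>0$, at most $\lfloor\widetilde O(M\kappa^2/\theta^2)\rfloor\log_2(2\lambda_T)$ examples satisfy $X_i(t)>\theta\lambda_t$ for some $t\le T$.*

**Lemma 2 (Self-Sustaining Signal).** *Let task $k$ be acquired at $t_0$, with $\bar\beta:=\min\{1,\beta_k\}\ge d^{-1/4}$. Suppose some $j\in D_k$ has $X_j(t)\le\bar\beta^2\lambda_t/Q^2$ for all $t\le T$. Then $S_k(t)\ge\lambda_t^3/(14\log d)$ on $[t_0,T]$.*

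Thus one undisturbed stored example keeps a task alive. We now turn to the example. Let $\phi_0=\sigma_0\sigma_\xi\sqrt d=\widetilde\Theta(d^{-0.53})$ and $\bar\phi=\phi_0\log d$.

**Lemma 3 (Acquisition Along the Chain).** *Let $R\ge\log d$, $\eta\le d^{-2}$ and $M\le d\beta^2$. Train on the chain alone, with or without replay, and let stage $K$ run forever. With probability $1-o(1)$, we have $S_k(kT_0)\ge1$ for all $k\le K$, and $C_i+X_i\le2\bar\phi$ for all $i$ at all times.*

The remaining lemmas concern full replay under the hypotheses of Theorem 2. Put $t_1=KT_0$, $t_2=2t_1$ and $t_3=4t_1$. Call example $i$ *regular* if $X_i(t)\le Q\kappa\lambda_t$ for all $t\le T$, and *memorized* once $C_i\ge1/(4R)$. Call stage $m>K$ *productive* if the first example of $D_m$ is memorized by time $mT_0$.

**Lemma 4 (Memorization of the Later Tasks).** *With probability $1-o(1)$, at least $K/10$ stages are productive.*

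Call task $k$ *sheltered* if $52\le k<K$ and all examples of tasks $k-1,k,k+1$ are regular. Call it *captured* if, in addition, all its examples are memorized by time $t_3$.

**Lemma 5 (Memorization of the Buffer).** *With probability $1-o(1)$, all but $\widetilde O(M/Q)$ chain tasks are captured.*

This is the main step. An example that escapes memorization must keep $\Phi_{rj}=c_{rj}+\chi_{rj}$ near zero. Since $c_{rj}$ only increases, its cross-talk must be nearly monotone in time. But each group of later tasks moves the cross-talk of almost every example, and these movements add up to too much total variation. This argument needs no independence between the weights and the buffer.

**Lemma 6 (Frozen Signal).** *Let $t\in[t_3,T]$. Every example $j$ of a captured task has $C_j(t)=\widetilde\Omega(\lambda_t)$ and is correctly classified. If tasks $k-200,\dots,k+200$ are all captured, then $S_k(t)=\widetilde O(1)$.*

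The signal margin therefore stops growing, while the test noise grows like $\kappa^3\log t$ and eventually overtakes it.

## 6 Conclusion

In this model, full replay has a worst-case capacity of $d\cdot\mathrm{SNR}^4$ tasks, and forgetting takes time $\exp((d/M)^{3/2})$, both up to polylogarithmic factors (in the exponent, for the time). Beyond its capacity, replay can forget far sooner than training without it.

The capacity statement concerns a constant fraction of the tasks. The worst-case number of tasks at which the *first* acquired task is lost lies between $\sqrt d\,\mathrm{SNR}^2$ and $d\,\mathrm{SNR}^4$, and we leave it open. Our results are asymptotic, and the powers of $Q$ are not optimized.

## References

- Z. Allen-Zhu and Y. Li (2020). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.
- A. Banayeeanzade, M. Soltanolkotabi and M. Rostami (2024). Theoretical insights into overparameterized models in multi-task and replay-based continual learning. arXiv:2408.16939.
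- Y. Cao, Z. Chen, M. Belkin and Q. Gu (2022). Benign overfitting in two-layer convolutional neural networks. NeurIPS.
- A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I.
- J. Deng et al. (2025). Unlocking the power of rehearsal in continual learning: a theoretical perspective. arXiv:2506.00205.
- L. Devroye, L. Györfi and G. Lugosi (1996). A Probabilistic Theory of Pattern Recognition. Springer.
- M. Ding, J. Xu and K. Ji (2026). Provable effects of data replay in continual learning: a feature learning perspective. arXiv:2602.02767.
- S. Jelassi and Y. Li (2022). Towards understanding how momentum improves generalization in deep learning. ICML.
- K. Karhadkar, E. George, M. Murray, G. Montúfar and D. Needell (2024). Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.
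- B. Li, Y. Wang and W. Liu (2025). Towards understanding catastrophic forgetting in two-layer convolutional neural networks. ICML.
- Y. Mahdaviyeh et al. (2025). Replay can provably increase forgetting. arXiv:2506.04377.
- M. Pezeshki et al. (2021). Gradient starvation: a learning proclivity in neural networks. NeurIPS.
- H. Taheri, A. Ghosh and A. Mazumdar (2025). On the theory of continual learning with gradient descent for neural networks. arXiv:2510.05573.
- E. Verwimp, M. De Lange and T. Tuytelaars (2021). Rehearsal revealed: the limits and merits of revisiting samples in continual learning. ICCV.

## A Proof of Main Results

### A.1 Notation and Learning Dynamics

For $i\in D_k$, the training margin is $f_i=S_k+\sum_r\Phi_{ri}^3$. During stage $m$, let $h_t=3\eta\sigma_\xi^2d/(mn)$. Without replay, omit the factor $m$. Put $a_i=h_t/(1+e^{f_i})$ for examples in the current loss and $a_i=0$ for all others, and let $b_k=\sum_{i\in D_k}a_i$.

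Let $G_{ji}=\langle z_j,z_i\rangle/(\sigma_\xi^2d)$. Define $E_{ji}=G_{ji}/G_{ii}$ for $j\ne i$, and $E_{ii}=0$. Writing $\Delta$ for a one-step increment, gradient descent reads

$$\Delta\Gamma_{rk}=\sum_p\beta_k\beta_pA_{kp}\,b_p\Gamma_{rp}^2,\tag{2}$$

$$\Delta c_{ri}=G_{ii}\,a_i\Phi_{ri}^2,\qquad c_r(0)=0,\qquad \chi_r(t)=\Phi_r(0)+Ec_r(t).\tag{3}$$

Hence $\Gamma_{rk}$, $S_k$ and $c_{ri}$ are nondecreasing. By Lemma 7, $G_{ii}\in[1/2,2]$ and $\Gamma_{rk}\ge-d^{-0.01}$. In particular, $S_k\ge\max_r|\Gamma_{rk}|^3-1$. Condition 1 gives

$$h_t\ge\eta/d^2,\qquad nh_t=O(\eta d^{-0.02}).\tag{4}$$

Since $\Phi_{ri}\ge-X_i$ for every $r$, we have

$$C_i\ge4RX_i\quad\Longrightarrow\quad\sum_r\Phi_{ri}^3\ge C_i^3/3\ \text{ and }\ \max_r|\Phi_{ri}|\le2C_i.\tag{5}$$

On a fresh example, $\langle w_r,y\xi\rangle$ is a centered Gaussian with standard deviation $\nu_r=\sigma_\xi\|\Pi w_r\|$. Training never changes the component of $w_r$ orthogonal to all $v_k$ and $z_i$. Lemma 7 therefore gives

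$$\nu_r\ge\phi_0/2,\qquad \nu_r=\Theta\big(\phi_0+\|c_r\|_2/\sqrt d\big).\tag{6}$$

Let $\nu=\max_r\nu_r$. By (1) and the Gaussian tail bound,

$$S_k\ge R(\nu\log d)^3\quad\Longrightarrow\quad\mathrm{err}_k\le d^{-10}.\tag{7}$$

### A.2 Proof of Theorem 1

**Proof of Lemma 1.** We use induction on $t$. The case $t=0$ follows from Lemma 7. The bound at time $t-1$, together with (4) and the condition on $\eta$, gives $h_sX_i(s)\le1$ for all $s<t$. Consider such a step $s$.

- If $C_i<4RX_i$, then $\Delta C_i\le2h_s(5RX_i)^2\le50R^2X_i$.
- Otherwise (5) gives $f_i\ge C_i^3/3-1$, so $\Delta C_i\le8h_sC_i^2e^{1-C_i^3/3}\le\eta e^{-C_i^3/4}$.

Take the last $s<t$ with $C_i(s)<\max\{2\lambda_t,4RX_i(s)\}$. Then $C_i(s+1)\le2\lambda_t+1+54R^2X_i(t)$. All later steps add at most $\eta te^{-2\lambda_t^3}\le1$. Therefore

$$C_i(t)\le4\lambda_t+54R^2X_i(t).\tag{8}$$

Applying Lemma 8 to each path $c_r$ gives

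$$\|X(t)\|_2\le\sqrt N\bar\phi+\widetilde O(\kappa)\|C(t)\|_2.\tag{9}$$

Since $\bar\phi\le\kappa\le1/Q$, substituting (9) into the Euclidean norm of (8) yields both bounds at time $t$. This argument applies equally without replay.

For the last claim, split $[0,T]$ into at most $\log_2(2\lambda_T)$ intervals on which $\lambda_t$ varies by at most a factor of two. An example that violates the bound on an interval ending at $t'$ has $X_i(t')>\theta\lambda_{t'}/2$. There are at most $\widetilde O(M\kappa^2/\theta^2)$ such examples. ∎

**Proof of Lemma 2.** Let $\theta=\bar\beta^2/Q$ and $U=S_k^{1/3}\ge1$. We show by induction on $t\ge t_0$ that $\max_r|\Phi_{rj}(t)|\le3\theta U(t)$, and obtain the claim along the way.

Suppose this holds on $[t_0,t)$. On that interval $|f_j-S_k|\le S_k/2$, so
$$\tfrac12h_se^{-2S_k}\le a_j\le h_se^{-S_k/2}.$$
For $\delta\ge0$ and real $u$ we have $(u+\delta)^3-u^3\ge\frac34u^2\delta$. Also $\sum_r\Gamma_{rk}^4\ge U^4/R$. Thus (2) gives $\Delta S_k\ge\frac34\bar\beta^2a_jU^4/R$. Since $a_jU\le1$, and $(1+u)^{1/3}\ge1+u/4$ on $[0,1]$,

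$$\Delta U\ge\bar\beta^2a_jU^2/(6R).\tag{10}$$

Summing (10) and using (4) gives $e^{3S_k(t)}\ge U(t)e^{2S_k(t)}\ge\eta(t-t_0)/d^3$. As $\eta t_0\le d^{10}$,
$$\lambda_t^3\le11\log d+3S_k(t)\le14S_k(t)\log d.$$
This is the claim at time $t$. It also implies $X_j(t)\le\theta U(t)/2$.

Next, (3) and (10) give
$$\Delta c_{rj}\le18\theta^2a_jU^2\le108R\theta^2\bar\beta^{-2}\Delta U\le\theta\Delta U.$$
Consequently $|\Phi_{rj}(t)|\le|\Phi_{rj}(t_0)|+\theta U(t)+2X_j(t)\le3\theta U(t)$, which closes the induction. ∎

**Proof of Theorem 1.** Lemma 1 and (6) give $R(\nu\log d)^3=\widetilde O(\kappa^3\lambda_t^3)$. The first statement follows from (7).

For the second, apply Lemma 1 with $\theta=\beta^2/Q^2$ and discard the tasks that contain an exceptional example. Lemma 2 applies to every remaining acquired task with SNR at least $\beta$. Since $\kappa\le1/Q$, its signal margin exceeds $\widetilde O(\kappa^3\lambda_t^3)$ from acquisition until $T$, and (7) concludes the proof. ∎

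### A.3 Proof of Theorem 2

Let $q_{rk}(t)=\beta_k^2\sum_{s<t}b_k\Gamma_{rk}^2$ be the signal contributed by task $k$ itself, and let $\bar q_k=\max_rq_{rk}$. For chain tasks, (2) gives

$$\Gamma_{rk}=\Gamma_{rk}(0)+q_{rk}+\sum_{p\in\{k\pm1\}\cap[K]}\rho_{kp}q_{rp},\qquad \rho_{kp}=\frac{\beta_kA_{kp}}{\beta_p}\in[d^{-0.015},d^{-0.005}].\tag{11}$$

We first show that, whenever $\lambda_t\le d$,

$$X_j(s)\le\lambda_t/R\ \text{ for all } j\in D_k,\ s<t\quad\Longrightarrow\quad\bar q_k(t)\le8\lambda_t.\tag{12}$$

At step $s<t$, let $u=\max_r|\Gamma_{rk}|$. Every example of task $k$ has margin at least $u^3-1-\lambda_t^3$. By (4), $\beta_k^2nh_s\le\eta$, so
$$\Delta\bar q_k\le\eta u^2\min\{1,e^{1+\lambda_t^3-u^3}\}.$$
A step with $u\le2\lambda_t$ starts from $\bar q_k\le2\lambda_t+1$ and adds at most $4\eta\lambda_t^2\le4$. The steps with $u>2\lambda_t$ together add at most $\eta te^{-\lambda_t^3}\le1$. This proves (12).

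**Proof of Lemma 3.** Suppose that $C_i+X_i>2\bar\phi$ first occurs, for some $i$, at a finite time $t^*$. Before $t^*$, every training margin is within $1$ of the corresponding signal margin.

Let $\omega_1=\beta_1\phi_0$, and let $\omega_k=d^{-0.015}/(4R)$ for $k\ge2$. We claim that each task $k$ arriving by time $t^*$ has $\max_r\Gamma_{rk}\ge\omega_k$ on arrival. For $k=1$ this holds with probability at least $1-0.85^R$.

Assume the claim for $k$, and follow the neuron that witnesses it. We have $\Delta\Gamma_{rk}\ge\beta_k^2b_k\Gamma_{rk}^2$, and $\beta_k^2b_k\Gamma_{rk}\le\eta\Gamma_{rk}e^{2-\Gamma_{rk}^3}\le1$. Lemma 9 gives

$$\sum_{s<t^*}b_k\le\frac2{\beta_k^2\omega_k}=\begin{cases}\widetilde O(d^{0.515}),&k=1,\\ \widetilde O(d^{0.015}/\beta^2)\le\widetilde O(d^{0.515}),&k\ge2.\end{cases}\tag{13}$$

Suppose $kT_0\le t^*$. By (4), the $h_s$ of one stage sum to at least $d$. If $S_k(kT_0)<1$, then $b_k\ge h_s/10$ throughout stage $k$, contradicting (13). Hence $S_k(kT_0)\ge1$ and $\max_r\Gamma_{rk}\ge1/R$. Here $\lambda_{kT_0}=\widetilde O(1)$, so (11) and (12) give $\bar q_k(kT_0)\ge1/(2R)$. By (11), the claim holds for $k+1$.

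Now (3) and (13) give $C_i(t^*)\le8\bar\phi^2\cdot\widetilde O(d^{0.515})=o(\bar\phi)$. Using $M\le d\beta^2$, they also give, for $s\le t^*$,
$$|(Ec_r(s))_i|\le\widetilde O(d^{-1/2})\,\bar\phi^2\big(d^{0.515}+Md^{0.015}/\beta^2\big)=\widetilde O(d^{-0.015})\,\bar\phi .$$
So $C_i(t^*)+X_i(t^*)\le(1+o(1))\bar\phi$, a contradiction. Thus $t^*=\infty$, and the same induction gives $S_k(kT_0)\ge1$ for all $k\le K$. ∎

From now on we assume the hypotheses of Theorem 2 and the event of Lemma 3. The hypotheses imply

$$M\ge Q^{22},\qquad\beta^2\le\kappa Q^{-11},\qquad\kappa\le\beta\le Q^{-11}.\tag{14}$$

Together with $\lambda_T\le d$ and $\eta\le d^{-2}$, this verifies Condition 1. By Lemma 1, only $\widetilde O(M/Q^2)$ examples are irregular.

Up to time $t_3$, a regular example has cross-talk at most $\bar\chi:=Q\kappa\lambda_{t_3}=\widetilde O(Q\kappa)$. If it is also unmemorized, its margin is within $1/8$ of its signal margin. When counting stages below, we treat stage $M$ as ending at $t_2$.

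**Proof of Lemma 4.** Consider a stage $m>K$ with first example $i$, and evaluate $\nu_1$ at the start of the stage. Call the stage *lucky* if $\Phi_{1i}\ge\nu_1$ at its start. Since $z_i$ is independent of the past, these events are independent and each has probability above $0.15$. With probability $1-o(1)$, at least $K/8$ stages are lucky.

Let $\mu=\widetilde O(d^{-1/2})$ bound the absolute entries of $E$. Call a stage *calm* if $\|c_1\|_1$ grows by at most $\nu_1/(2\mu)$ during it. By (6),
$$\Psi:=\phi_0\sqrt{Nd}+\|c_1\|_1=O(\sqrt{Nd})\,\nu_1.$$
So each stage that is not calm multiplies $\Psi$ by at least $1+1/\widetilde O(\sqrt M)$. The quantity $\Psi$ is nondecreasing, and by Lemma 1 it lies in $[1/d,d^2]$ until $t_2$. Hence only $\widetilde O(\sqrt M)=o(K)$ stages are not calm.

It remains to show that a lucky, calm stage with regular first example is productive. Throughout such a stage, $\chi_{1i}\ge\nu_1/2\ge\phi_0/4$. Take an initial segment of the stage on which $\sum h_s\in[200/\phi_0,201/\phi_0]$.

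Task $m$ is orthogonal to all others, so $|\Gamma_{rm}|\le\beta\bar\phi$ on arrival. By induction, $|\Gamma_{rm}|\le2\beta\bar\phi$ on the segment, because the total increase is at most
$$\beta^2n(201/\phi_0)(2\beta\bar\phi)^2=\widetilde O(\beta^3)\,\beta\bar\phi.$$

If $i$ stayed unmemorized, we would have $a_i\ge h_s/10$ on the segment, so $\sum a_i\ge20/\phi_0$. But $u=c_{1i}+\phi_0/4\le1$ satisfies $\Delta u\ge a_iu^2/2$. Lemma 9 then gives $\sum a_i\le16/\phi_0$, a contradiction. ∎

**Proof of Lemma 5.** We work on the events of Lemmas 4 and 10. Let $\mathcal U$ be the set of examples of sheltered tasks that are unmemorized at $t_3$. It suffices to prove $|\mathcal U|=\widetilde O(M/Q)$.

*Step 1: unmemorized examples keep receiving gradient.* Let $k$ be sheltered, and put $\hat S=\sum_rq_{rk}^3$. Until $t_3$, (11) and (12) give $q_{rk},|\Gamma_{rk}|=\widetilde O(1)$ and $|S_k-\hat S|\le1/4$. Every example of task $k$ therefore has margin at least $\hat S-1$. It follows that $\Delta\hat S\le\widetilde O(\beta^2h_s)e^{-\hat S}\le1$, and hence $\Delta e^{\hat S}\le\widetilde O(\beta^2h_s)$.

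Let $h_{\min}$ be the value of $h_s$ in the last stage. A harmonic sum gives $d\le\sum_{s<t_3}h_s=\widetilde O(t_1h_{\min})$. Thus $e^{\hat S}=\widetilde O(\beta^2t_1h_{\min})$. An example $j\in\mathcal U$ of task $k$ has $f_j\le\hat S+1$, so

$$a_j(s)\ge\widetilde\Omega\big(1/(\beta^2t_1)\big)\qquad\text{for }t_1\le s<t_3.\tag{15}$$

*Step 2: their noise responses are small on average.* We claim that $C_j(t_2)\le2\bar\chi$ for $j\in\mathcal U$. Otherwise some neuron has $\Phi_{rj}\ge c_{rj}/2$ on $[t_2,t_3)$, so $\Delta c_{rj}\ge a_jc_{rj}^2/8$ there. Lemma 9 bounds the sum of $a_j$ over this interval by $8/\bar\chi\le8/\kappa$. By (14) and (15), that sum is $\widetilde\Omega(Q^{11}/\kappa)$, a contradiction.

By (3), we now have $\sum_{t_1\le s<t_2}a_j\Phi_{rj}^2\le4\bar\chi$. With (15), Cauchy–Schwarz and (14), this yields

$$\frac1{t_1}\sum_{t_1\le s<t_2}|\Phi_{rj}(s)|=\widetilde O\big(\sqrt{\beta^2Q\kappa}\big)=\widetilde O(\kappa Q^{-5}).\tag{16}$$

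*Step 3: their cross-talk has small variation.* Let $J=Q^6$ and $B=\lfloor K/(J+1)\rfloor$. For an integer offset $0\le u<BT_0$, consider the times
$$s_l=t_1+u+lBT_0,\qquad l=0,\dots,J,$$
all of which lie in $[t_1,t_2)$. Averaging (16) over offsets, we can fix one for which
$$\sum_{j\in\mathcal U}\sum_{r,l}|\Phi_{rj}(s_l)|=\widetilde O(Q\kappa)|\mathcal U|.$$
Recall that $\chi_{rj}=\Phi_{rj}-c_{rj}$, where $c_{rj}$ is nondecreasing and at most $2\bar\chi$ on this range. So for every $r$,

$$\sum_{j\in\mathcal U}\sum_{l=1}^J|\chi_{rj}(s_l)-\chi_{rj}(s_{l-1})|\le\widetilde O(Q\kappa)\,|\mathcal U|.\tag{17}$$

*Step 4: the later tasks force large variation.* The blocks $[s_{l-1},s_l]$ contain at least $J(B-1)=(1-o(1))K$ whole stages, and each contains at most $K/J$. By Lemma 4, together they contain at least $K/20$ productive stages. Hence at least $J/40$ blocks each contain at least $K/(40J)$ productive stages.

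In each such block, $\sum_r\|c_r(s_l)-c_r(s_{l-1})\|_2^2=\widetilde\Omega(M/J)$. By pigeonhole, one neuron $r$ has this lower bound in $\widetilde\Omega(J)$ blocks. By Lemma 1, the $\ell_1$ norms of its block increments sum to $\widetilde O(M)$. So in $\widetilde\Omega(J)$ blocks, the increment $\delta=c_r(s_l)-c_r(s_{l-1})$ satisfies

$$\|\delta\|_2^2=\widetilde\Omega(M/J),\qquad\|\delta\|_1=\widetilde O(M/J).$$

For such a block, write $\delta=\delta'+\delta''$, where $\delta'$ keeps the $V=\lfloor N/Q^3\rfloor$ largest entries. Then
$$\|\delta''\|_2^2\le\|\delta\|_1^2/V=\widetilde O(Q^{-3})\|\delta\|_2^2.$$
By Lemma 10, $|(E\delta')_j|\ge\|\delta\|_2/(2Q\sqrt d)$ for all but $4N/Q$ indices. Since $\|E\|=\widetilde O(\kappa)$, we have $|(E\delta'')_j|\le\|\delta\|_2/(4Q\sqrt d)$ for all but $\widetilde O(M/Q)$ indices. Every other index satisfies
$$|\chi_{rj}(s_l)-\chi_{rj}(s_{l-1})|=|(E\delta)_j|\ge\widetilde\Omega(\kappa Q^{-4}).$$

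Summing over these blocks and comparing with (17),
$$\widetilde\Omega(Q^2\kappa)\big(|\mathcal U|-\widetilde O(M/Q)\big)\le\widetilde O(Q\kappa)\,|\mathcal U|.$$
This forces $|\mathcal U|=\widetilde O(M/Q)$. ∎

**Proof of Lemma 6.** Let $k$ be captured, and let $L=400R^2\lambda_{t_3}=\widetilde O(1)$. We show by induction that $C_j(t)\ge\lambda_t/L$ for all $j\in D_k$. This holds at $t_3$, because the examples are memorized.

Suppose it holds on $[t_3,t)$. There, regularity and (14) give $C_j\ge4RX_j$. Hence $\Delta C_j\ge a_jC_j^2/8$, and $a_jC_j\le1$ by (5). It follows that $\Delta\log C_j\ge a_jC_j/16$. Lemma 1 gives $C_j(t)\le d^2$, so summing over time and over $j\in D_k$ yields

$$\sum_{t_3\le s<t}b_k(s)\lambda_s=\widetilde O(1).\tag{18}$$

By (11) and (12), $|\Gamma_{rk}(s)|\le9\lambda_s$. Combining this with (18),
$$\bar q_k(t)\le8\lambda_{t_3}+\widetilde O(\beta^2)\max_{r,\,s\le t}|\Gamma_{rk}(s)|.$$
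The factor $\widetilde O(\beta^2)$ is at most $1/4$. Bounding the maximum by (11) and rearranging gives

$$\bar q_k(t)\le17\lambda_{t_3}+d^{-0.005}\max\{\bar q_{k-1}(t),\bar q_{k+1}(t)\}.\tag{19}$$

In particular, $\Gamma_{rk}(t)\le18\lambda_{t_3}+24d^{-0.005}\lambda_t$.

Suppose that $C_j(t)<\lambda_t/L$. Since $C_j(t)\ge1/(4R)$, we get $\lambda_t>100R\lambda_{t_3}$. Then $\Gamma_{rk}$ and $\Phi_{rj}$ are at most $\lambda_t/(2R)$ on $[t_3,t)$, so $f_j\le\lambda_t^3/4$ there. By (4),
$$\sum_{t_3\le s<t}a_j\ge\frac{e^{-\lambda_t^3/4}}{2d^2}\big(e^{\lambda_t^3}-e^{\lambda_{t_3}^3}\big)\ge d,$$
contradicting (18). This closes the induction. Correct classification follows from (5) and $S_k\ge1$.

Finally, suppose tasks $k-200,\dots,k+200$ are captured. For $p\in\{k-1,k,k+1\}$, iterate (19) 200 times and then apply (12). This gives
$$\bar q_p(t)\le34\lambda_{t_3}+8\lambda_t/d=\widetilde O(1).$$
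By (11), $S_k(t)=\widetilde O(1)$. ∎

**Proof of Theorem 2.** *Learning.* Lemma 3 gives acquisition, since $2\bar\phi\le\beta^2/Q$. It also gives $\nu=\widetilde O(\phi_0)$ as long as no later task arrives. Now apply (7).

*Catastrophic forgetting.* By Lemmas 5 and 6, all but $\widetilde O(M/Q)\le KQ^{-1/2}$ chain tasks have $1\le S_k(t)=\widetilde O(1)$ and correctly classified training examples on $[t_3,T]$.

The stated times satisfy $\lambda_t\ge Q/\kappa$, and so they exceed $t_3$. At least $K/2$ examples have $C_j(t)=\widetilde\Omega(\lambda_t)$. By (6), $\nu=\widetilde\Omega(\kappa\lambda_t)\ge\widetilde\Omega(Q)$.

Let $Y=\sum_r\langle w_r,y\xi\rangle^3$ for a fresh example, and let $\Sigma_{rr'}=\sigma_\xi^2\langle\Pi w_r,\Pi w_{r'}\rangle$. Put $\tilde c_{ri}=c_{ri}/G_{ii}\ge0$. By Lemma 7 and (6),
$$\Sigma_{rr'}\ge d^{-1}\tilde c_r^\top G\tilde c_{r'}-O(\phi_0\nu)\ge-\widetilde O(\kappa)\nu^2-O(\phi_0\nu)\ge-\nu^2/R.$$
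The Gaussian moment formula gives
$$\mathbb EY^2=9\sum_{r,r'}\Sigma_{rr}\Sigma_{rr'}\Sigma_{r'r'}+6\sum_{r,r'}\Sigma_{rr'}^3\ge6(1-1/R)\nu^6\ge\nu^6,$$
where the first sum is nonnegative because $\Sigma$ is positive semidefinite. As $Y$ is symmetric, (1) and Lemma 11 yield
$$\mathrm{err}_k(t)=\tfrac12-\tfrac12\mathbb P(|Y|\le S_k)\ge\tfrac12-O(S_k^{1/3}/\nu)\ge\tfrac12-Q^{-1/2}.$$

*Retention without replay.* Lemma 3 and monotonicity give $S_k\ge1$ from the end of stage $k$. After time $t_2$, only the $n$ examples of the last task change their coefficients. For all other examples, (8) therefore holds with $\lambda_{t_2}=\widetilde O(1)$ in place of $\lambda_t$. Together with (9), this gives $\|C(t)\|_2=\widetilde O(\sqrt M+\lambda_t)$. Hence
$$R(\nu\log d)^3=\widetilde O(\kappa^3+\lambda_t^3d^{-3/2})\le1$$
whenever $\lambda_t^3\le d^{3/2}/Q$, and (7) applies. ∎

## B Supplementary Lemmas

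**Lemma 7.** *Under Condition 1, the following hold with probability $1-O(d^{-10})$.*

1. *$\|G-I\|=\widetilde O(\kappa)$, and $|G_{ij}|=\widetilde O(d^{-1/2})$ for $i\ne j$. Consequently $\|E\|=\widetilde O(\kappa)$, $|E_{ij}|=\widetilde O(d^{-1/2})$, and for all $\delta\in\mathbb R^N$,*
$$\sigma_\xi\Big\|\sum_i\delta_iz_i/\|z_i\|^2\Big\|=(1+o(1))\|\delta\|_2/\sqrt d.$$
2. *$|\Phi_{ri}(0)|\le\bar\phi$ and $|\Gamma_{rk}(0)|\le\beta_k\bar\phi$ for all $r,i,k$.*
3. *$\sigma_\xi\|w_r(0)\|\le2\phi_0$, and the component of $w_r(0)$ orthogonal to all $v_k$ and $z_i$ has norm at least $\phi_0/(2\sigma_\xi)$.*

*Proof.* The vectors $z_i/\sigma_\xi$ are independent standard Gaussians in a space of dimension $d'\in[d-M,d]$. The singular values of the matrix they form lie within $\sqrt N+u$ of $\sqrt{d'}$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $u=\log d$. The other statements follow from Gaussian and chi-square tail bounds, a union bound, and $M+N=o(d)$. ∎

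The next lemma is the Rademacher–Menshov argument, with monotonicity in place of orthogonality.

**Lemma 8.** *If $0=c(0)\le c(1)\le\dots\le c(t)$ coordinatewise in $\mathbb R^N$, then every $N\times N$ matrix $E$ satisfies*
$$\Big(\sum_j\max_{s\le t}(Ec(s))_j^2\Big)^{1/2}\le(\lceil\log_2N\rceil+2)\,\|E\|\,\|c(t)\|_2.$$

*Proof.* Interpolate the path linearly and parametrize it over $[0,1]$ proportionally to its $\ell_1$ norm. Each point of the path is a sum of at most one dyadic increment from each level $0,\dots,\lceil\log_2N\rceil$, plus a remainder.

The remainder has Euclidean norm at most $\|c(t)\|_1/N\le\|c(t)\|_2/\sqrt N$. Its contribution to the left side is therefore at most $\|E\|\|c(t)\|_2$.

The increments $\delta_I$ of one level are nonnegative and sum to $c(t)$. Hence
$$\sum_j\max_I(E\delta_I)_j^2\le\|E\|^2\sum_I\|\delta_I\|_2^2\le\|E\|^2\|c(t)\|_2^2.$$
The triangle inequality over levels completes the proof. ∎

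**Lemma 9.** *Suppose $u_0>0$, and for all $s<t$ we have $u_{s+1}\ge u_s+\gamma_su_s^2$ with $0\le\gamma_su_s\le1$. Then $\sum_{s<t}\gamma_s\le2/u_0$.*

*Proof.* Sum the inequalities $1/u_s-1/u_{s+1}\ge\gamma_s/(1+\gamma_su_s)\ge\gamma_s/2$. ∎

**Lemma 10.** *Let $N\ge Q^{22}$ and $V=\lfloor N/Q^3\rfloor$. With probability $1-o(1)$, every $\delta\in\mathbb R^N$ with at most $V$ nonzero entries satisfies $|(E\delta)_j|\ge\|\delta\|_2/(Q\sqrt d)$ for all but $4N/Q$ indices $j$.*

*Proof.* Fix a set $I$ of $V$ indices and condition on $(z_i)_{i\in I}$. Let $\delta\neq0$ be supported on $I$, and put $\zeta=\sum_i\delta_iz_i/\|z_i\|^2$. For $j\notin I$ we have $(E\delta)_j=\langle z_j,\zeta\rangle$. On the event of Lemma 7, a violating index $j\notin I$ has $z_j$ in the slab
$$\{z:|\langle z,\zeta\rangle|\le2\sigma_\xi\|\zeta\|/Q\},$$
which has probability at most $2/Q$.

Each such slab is an intersection of two half-spaces with normals in a fixed $V$-dimensional space. By Sauer's lemma, the slabs cut out at most $\mathcal S=(N+1)^{2V+2}$ subsets of any $N$ points.

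We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5): for $m$ independent, identically distributed points and a class with shatter coefficient at most $\mathcal S$, all empirical frequencies are within $\epsilon$ of their probabilities, except with probability $8\mathcal Se^{-m\epsilon^2/32}$.

Take $m=N-V\ge N/2$ and $\epsilon=1/Q$. A union bound over $I$ gives failure probability at most $8N^V\mathcal Se^{-N/(64Q^2)}=o(1)$. Outside this event, there are at most $3N/Q+V\le4N/Q$ violating indices. ∎

**Lemma 11 (Carbery and Wright, 2001).** *There is an absolute constant $C$ such that, for every polynomial $Y$ of degree at most three in a Gaussian vector with $\mathbb EY^2>0$, and every $\epsilon>0$,*
$$\mathbb P\big(|Y|\le\epsilon\sqrt{\mathbb EY^2}\big)\le C\epsilon^{1/3}.$$
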